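\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{procedure}{Procedure}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sph}{\mathbb S^{d-1}}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\elu}{elu}
\DeclareMathOperator{\sign}{sign}

\title{Learning Generic Single-Index Models by Gradient Flow\\ with Linearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian single-index model applies an unknown link function to an unknown direction in $\R^d$. Bietti, Bruna, Sanford and Song proved that gradient flow on the empirical square loss of a shallow ReLU network learns such a model from about $d^s$ samples, where $s\ge3$ is the information exponent of the link. We keep their network, loss and flow, and choose the initial output weights differently. For every link of generative exponent one, a generic condition for each $s$, the flow then learns both the direction and the link from $O(d)$ samples. There is no logarithmic factor, and neither the width nor the training time grows with $d$. For all other links we lower the sample complexity to $O(d^{s-1})$ if $s\ge3$ and to $o(d\log d)$ if $s=2$. In each case the direction is estimated at the optimal rate $d/n$. The linear bound comes from a neuron that fires on fewer than $d$ training points, whose dynamics clip the labels.
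\end{abstract}

\section{Introduction}

How much data a neural network needs to discover low-dimensional structure depends on how it is trained. Single-index models $F^*(x)=f_*(\ip{\theta^*,x})$ with Gaussian inputs are the standard test case, and two integers attached to the link $f_*$ organize the known results. The \emph{information exponent} $s$ controls methods that use the labels linearly. The \emph{generative exponent} $k_*\le s$ controls methods that may transform them.

The simplest training method, gradient flow on the empirical square loss, has had some of the weakest guarantees. Bietti, Bruna, Sanford and Song~\cite{BBSS22} analyzed it for a ReLU network with a shared direction and frozen random biases. With $N$ neurons and ridge parameter $\lambda$, their main theorem gives, with probability close to $1/2$,
\begin{equation}\label{eq:old}
1-|\ip{\hat\theta,\theta^*}|=\widetilde O\Big(\lambda^{-4}\max\Big\{\frac{d+N}n,\frac{d^4}{n^2}\Big\}\Big)
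\quad\text{if}\quad
n=\widetilde\Omega\Big(\max\Big\{\frac{(d+N)d^{s-1}}{\lambda^4},\frac{d^{(s+3)/2}}{\lambda^2}\Big\}\Big).
\end{equation}
Later work reduced the sample size by changing the algorithm, through smoothing, injected noise, modified losses, or large steps on a repeated batch. To our knowledge, \eqref{eq:old} is still the best guarantee for gradient flow with a general unknown link.

We show that the same flow needs far fewer samples (Theorem~\ref{thm:main}). Fix a small $\lambda$.
\begin{itemize}
\item If $k_*=1$, then $n=O(d)$ samples suffice, \emph{whatever the value of $s$}, and a single run succeeds with probability $1-\delta$. This order is optimal among all estimators. It also removes the polylogarithmic factors from the best previous guarantees for learning these links with neural networks~\cite{LOSW24,CWLYW25}, both of which use specially designed updates.
\item If $k_*\ge2$, then $n=O(d^{s-1})$ samples suffice for $s\ge3$, and $n=O(d\sqrt{\log d}\,\log\log d)$ for $s=2$. The latter is below the $d\log d$ samples that online SGD needs even when the link is known~\cite{BGJ21}.
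\end{itemize}

The exponent $s$ in \eqref{eq:old} comes from comparing the population gradient at initialization with the worst-case sampling error over the sphere. We analyze the sampling error along the trajectory instead. When $k_*=1$ it carries information about $\theta^*$, and it is what moves the flow away from the equator. When $k_*\ge2$ its component along $\theta^*$ is centered, and much smaller than in the worst case.

\section{Related Work}

\paragraph{Information and generative exponents.}
The role of $s$ was identified in~\cite{DH18,BGJ21}. For a known link, online SGD uses $\widetilde\Theta(d^{\max(1,s-1)})$ samples~\cite{BGJ21}. Smoothing~\cite{DNGL23} and averaged Langevin dynamics~\cite{WDL26} bring the exponent down to $\max(1,s/2)$. Damian et al.~\cite{DPLB24} introduced $k_*$, proved statistical query and low-degree lower bounds of order $d^{k_*/2}$, and gave a matching dedicated estimator. In particular, it is known that explicit preprocessing of the labels gives linear sample complexity when $k_*=1$. Chen et al.~\cite{CWLYW25} reach $\widetilde O(d^{\max(1,k_*/2)})$ with a two-layer network, using perturbed weights and a label-transforming gradient oracle.

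\paragraph{Data reuse.}
The idea that reusing samples transforms the labels is due to Dandi et al.~\cite{DTA24}, who obtain weak recovery after two finite steps on $O(d)$ samples. Arnaboldi et al.~\cite{ADK24} and Lee et al.~\cite{LOSW24} take two steps on each fresh sample, and the latter learn the target from $\widetilde O(d^{\max(1,k_*-1)})$ samples. These mechanisms depend on the step size, and the guarantees for such online methods return to the information exponent when it is small~\cite{TME25}. Our transformation arises in continuous time, uses the plain ReLU, and works for every link with $k_*=1$.

\paragraph{Full-batch dynamics.}
Kova\v{c}evi\'c et al.~\cite{KJW26} prove recovery from $O(d)$ samples for a truncated quadratic link with a matching activation. Montanari and Wang~\cite{MW26} characterize the Hessian along gradient descent when $n\asymp d$. Neither gives strong recovery for unknown links with large $s$.

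\paragraph{Proof techniques.}
Our population analysis follows~\cite{BBSS22}. ReLU dynamics are known to simplify on orthogonal or high-dimensional data~\cite{BPF22,LWTM26}. We create this situation inside a sample of size $n\gg d$ by combining a large bias with the restricted isometry property~\cite{CT05}. For $k_*\ge2$ we use an auxiliary trajectory that does not see the signal coordinate, in the spirit of the random-sign sequences of~\cite{CCFM19}.

\section{Preliminaries}\label{sec:prelim}

We observe $n$ independent copies of $(x,y)$, where
\[
x\sim\mathcal N(0,I_d),\qquad z=\ip{\theta^*,x},\qquad y=f_*(z)+\xi,
\]
$\theta^*\in\sph$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent noise with $\sigma>0$. We write $\gamma_\tau$ for the law $\mathcal N(0,\tau^2)$ and for its density, $\gamma=\gamma_1$, and $\E_n$ for the sample average. Let $f_*=\sum_j\alpha_jh_j$ in the orthonormal Hermite basis of $L^2(\gamma)$.

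\begin{assumption}\label{ass}
The link $f_*$ is Lipschitz, $\alpha_0=0$, $\|f_*\|_\gamma=1$, and $B^2:=\sum_jj^2\alpha_j^2<\infty$.
\end{assumption}

This asks for less regularity than~\cite{BBSS22}, where $\sum_jj^4\alpha_j^2<\infty$ and $f_*''\in L^4(\gamma)$.

\paragraph{The two exponents.}
The information exponent is $s=\min\{j:\alpha_j\ne0\}$. The generative exponent is $k_*=\min\{j\ge1:\E[h_j(z)\mid y]\not\equiv0\}$. Thus $k_*\ge2$ exactly when $\E[z\mid y]=0$ almost surely, and then $s\ge2$.

\begin{remark}[$k_*=1$ is generic for every $s$]
If $\E[zf_*(z)^2]\ne0$, then $\E[zy^2]\neq0$ and $k_*=1$. Take $\varphi\in C_c^\infty((0,\infty))$ with $\int\varphi\ne0$ and put $g=\varphi^{(s)}/\gamma$. Integration by parts shows that $g$ has information exponent $s$, and clearly $\E[zg(z)^2]>0$. For any link $f$, the quadratic $t\mapsto\E[z(f+tg)(z)^2]$ therefore has at most two zeros. So the condition $\E[zf_*(z)^2]\ne0$ is open and dense among links of exponent $s$, in the norm $(\sum_jj^2\alpha_j^2)^{1/2}$.
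\end{remark}

\paragraph{Network and loss.}
As in~\cite{BBSS22}, let $\phi(u)=\max(u,0)$ and $\tau>1$, and freeze independent biases $b_j\sim\gamma_\tau$ and uniform signs $\varepsilon_j$. The network is $x\mapsto f_c(\ip{\theta,x})$, where
\[
f_c(u)=\frac1{\sqrt N}\sum_{j=1}^Nc_j\,\phi(\varepsilon_ju-b_j),\qquad
L_n(c,\theta)=\E_n\big[(y-f_c(\ip{\theta,x}))^2\big]+\lambda\|c\|^2.
\]
The population loss $L$ has $\E$ in place of $\E_n$.

\paragraph{Gradient flow.}
Let $\Pi_\theta=I-\theta\theta^\top$ and $\nabla^{\mathbb S}_\theta=\Pi_\theta\nabla_\theta$. The flow of~\cite{BBSS22} is
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla^{\mathbb S}_\theta L_n(c,\theta),\qquad \dot c=-\one\{t>T_0\}\,\nabla_cL_n(c,\theta).
\end{equation}
A \emph{solution} is an absolutely continuous curve satisfying \eqref{eq:flow} for almost every $t$, where each occurrence of $\phi'(0)$ may take any value in $[0,1]$, measurably in $t$. Solutions exist because this set-valued field is upper semicontinuous with compact convex values~\cite{Fil88}. Our results hold for all solutions. An absolutely continuous function has zero derivative almost everywhere on a level set, so the chain rule holds for any choice of $\phi'(0)$. Hence
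\begin{equation}\label{eq:descent}
\tfrac{d}{dt}L_n=-\|\dot\theta\|^2-\|\dot c\|^2 .
\end{equation}

\paragraph{Conventions.}
Throughout,
\[
m=\ip{\theta,\theta^*},\qquad \Delta=\sqrt{d/n},\qquad \ell=\log(n/d).
\]
Fix $\delta\in(0,1)$. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $(f_*,\sigma,\tau,\delta)$. The constant $C_*$ of Theorem~\ref{thm:main} is chosen last, and always $d,\,N,\,n/d\ge C_*$. An event is \emph{likely} if it has probability at least $1-\delta/100$ once the constants in its description are suitably chosen and $C_*$ is large. We use fewer than $100$ such events.

\section{Approximation by Random Features}\label{sec:approx}

A qualitative approximation result is enough for our purposes. The proofs for this section and the next are in Appendix~\ref{app:pop}.

\begin{lemma}[Approximation on compact sets]\label{lem:approx}
Let $\mathcal K\subset L^2(\gamma)$ be compact and $\eta>0$. There is $R<\infty$ such that, with probability tending to one as $N\to\infty$, every $g\in\mathcal K$ has some $c$ with $\|c\|\le R$ and $\|f_c-g\|_\gamma\le\eta$.
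\end{lemma}

In particular, the regularized approximation error
\[
A_N(\lambda)=\max_{\pm}\min_c\big\{\|f_c-f_*(\pm\,\cdot)\|_\gamma^2+\lambda\|c\|^2\big\}
\]
tends to zero in probability as $\lambda\to0$ and $N\to\infty$. It does not involve $d$.

\section{Population Landscape}\label{sec:pop}

Let $\T:L^2(\gamma)\to\R^N$ be the adjoint of $c\mapsto f_c$, and set
\[
Q_\lambda=\T\T^*+\lambda I,\qquad \hat P_\lambda=\T^*Q_\lambda^{-1}\T,\qquad g_m=\sum_j\alpha_jm^jh_j,\qquad c_m=Q_\lambda^{-1}\T g_m .
\]
Since $\E[y\,f_c(\ip{\theta,x})]=\ip{f_c,g_m}_\gamma$, completing the square gives
\begin{equation}\label{eq:pop}
L(c,\theta)=1+\sigma^2-\Gamma(m)+(c-c_m)^\top Q_\lambda(c-c_m),\qquad\Gamma(m)=\ip{g_m,\hat P_\lambda g_m}_\gamma .
\end{equation}
The next lemma is a form of the landscape theorem of~\cite{BBSS22} under our weaker assumption.

\begin{lemma}[Monotonicity of the projected loss]\label{lem:pop}
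There is $\lambda_*\in(0,1]$, depending only on $f_*$ and $\tau$, such that for $0<\lambda\le\lambda_*$ the following is likely: $\|Q_\lambda\|\le C$, and for all $m\in[-1,1]$,
\[
0\le\Gamma(m)\le m^{2s},\qquad\alpha_s^2|m|^{2s-1}\le\sign(m)\Gamma'(m)\le2B,\qquad\|\T g_m\|\ge\kappa|m|^s .
\]
\end{lemma}

\section{Empirical Dynamics and Generalization Guarantees}\label{sec:main}

We use two initializations of the output weights. Neither looks at the data.

\begin{procedure}[Gradient flow]\label{proc}
Draw $\theta(0)$ uniformly from $\sph$, fix a scale $\rho>0$, and choose $c(0)$ in one of two ways.
\begin{itemize}
\item \emph{Tail initialization.} Take a neuron $j$ whose expected number of active samples satisfies
\begin{equation}\label{eq:tail}
\tfrac12\,d\,\ell^{-12}\le n\,\gamma\big((b_j,\infty)\big)\le d\,\ell^{-12}.
\end{equation}
Set $c_j(0)=\rho$ and all other weights to zero. Draw $U$ uniformly from $[1,2]$ and set $T_0=\frac{n\sqrt N}{2\rho d}\cdot\frac U{\sqrt{2\ell}}$. If no neuron satisfies \eqref{eq:tail}, the run counts as a failure.
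\item \emph{Flat initialization with sign $\varsigma\in\{\pm1\}$.} Set $c_j(0)=\varsigma\rho N^{-1/2}\one\{\varepsilon_j=1,\ b_j>0\}$ for all $j$. Here $T_0$ is a parameter.
\end{itemize}
Run \eqref{eq:flow} until time $T_0+T_1$. Return the final point $(\hat c,\hat\theta)$ and $\hat F(x)=f_{\hat c}(\ip{\hat\theta,x})$.
\end{procedure}

\begin{theorem}[Sample complexity of gradient flow]\label{thm:main}
Under Assumption~\ref{ass} there is $C_*=C_*(f_*,\sigma,\tau,\delta)$ with the following property. Let $0<\lambda\le\lambda_*$, $d\ge C_*$,
\[
n\ge C_*\lambda^{-4}d,\qquad T_1\ge C_*\lambda^{-1}\ell^{52s},
\]
and suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $k_*=1$, $N\ge n/d$, $\log(n/d)\le d^{1/30}$, and the tail initialization is used with $\rho\le d/n$.
\item[(b)] $k_*\ge2$, $N\ge d\log n$,
\[
n\ge C_*\max\big\{d^{s-1},\ d\sqrt{\log d}\,\log\log d\big\},
\]
and the flat initialization is used with $\rho\le1/C_*$ and $T_0\ge C_*\rho^{-1}d^{s/2-1}\log d$.
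\end{enumerate}
Then with probability at least $1-\delta$, and in case (b) for at least one of the two signs $\varsigma$, every solution in Procedure~\ref{proc} satisfies
\begin{equation}\label{eq:main}
1-|\ip{\hat\theta,\theta^*}|\le\frac{C_*}{\lambda^3}\,\frac dn,\qquad
\E_x\big[(\hat F(x)-F^*(x))^2\big]\le A_N(\lambda)+\frac{C_*}{\lambda^3}\,\frac dn .
\end{equation}
\end{theorem}

For fixed $\lambda$, no estimator can improve the order $d/n$ in the first bound. This follows from the usual Fano argument, since the Kullback--Leibler divergence between samples from directions $\theta$ and $\theta'$ is at most $n\,\mathrm{Lip}(f_*)^2\|\theta-\theta'\|^2/(2\sigma^2)$.

\begin{corollary}[Linear sample size, constant width and time]\label{cor:linear}
Let $k_*=1$ and $\epsilon>0$. There are $\lambda,\rho,K,T$, independent of $d$, such that the following holds for all large $d$. With $n=Kd$ samples and $K$ neurons, Procedure~\ref{proc} with the tail initialization stops by time $T$, and both errors in \eqref{eq:main} are at most $\epsilon$ with probability at least $1-2\delta$.
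\end{corollary}

One need not know which case or which sign applies.

\begin{corollary}[Selection by training loss]\label{cor:select}
Suppose that $n$ and $N$ meet the conditions of the case to which $f_*$ belongs. Run the tail initialization (if available) and both flat initializations, with the parameters of Theorem~\ref{thm:main}. Keep the run with the smallest final $L_n$ and continue it for a further time $T_1$. Then \eqref{eq:main} holds with probability at least $1-\delta$.
\end{corollary}

\paragraph{Leaving the equator.}
The main work concerns the first phase, in which only $\theta$ moves.

\begin{proposition}[Escape by label clipping]\label{prop:tail}
In case (a), on an intersection of likely events, $|m(T_0)|\ge\ell^{-13}$.
\end{proposition}

The proof in Appendix~\ref{app:tail} makes the following picture rigorous.
\begin{itemize}
\item The neuron fires on far fewer than $d$ inputs. These are almost orthogonal, so each preactivation is moved by its own label alone.
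\item A sample with $y>0$ moves away from the kink at speed $y$. A sample with $y<0$ moves toward the kink and stops there.
\item The initial distance to the kink is approximately exponential. On average, a sample is therefore displaced by a multiple of $\elu(Uy)$, where $\elu(w)=w$ for $w\ge0$ and $\elu(w)=e^w-1$ for $w<0$.
\item The resulting overlap is proportional to $\E[z\elu(Uy)]$. If $k_*=1$, this vanishes for only finitely many $U\in[1,2]$.
\end{itemize}
The overlap obtained is only \emph{logarithmically} small in $n/d$, while the sampling error $\Delta$ is polynomially small. Thus $m^{2s}\gg\Delta$ once $n/d$ is a large constant, and the population gradient takes over.

\begin{proposition}[Escape under centered noise]\label{prop:flat}
In case (b), on an intersection of likely events, $|m(T_0)|\ge\kappa$ for one of the two signs.
\end{proposition}

\paragraph{Joint training.}
The second phase rests on a uniform convergence bound with no logarithm and no dependence on $N$. The possibility of removing $N$ was suggested in~\cite{BBSS22}.

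\begin{lemma}[Uniform convergence]\label{lem:unif}
It is likely that, for all $(c,\theta)$ and all choices of $\phi'(0)$,
\[
|L_n-L|+\|\nabla_cL_n-\nabla_cL\|+\|\nabla^{\mathbb S}_\theta L_n-\nabla^{\mathbb S}_\theta L\|\le C(1+\|c\|)^2\Delta .
\]
\end{lemma}

We add two remarks on the scope of the theorem.
\begin{itemize}
\item The initialization of~\cite{BBSS22} with sparsity one picks a uniformly random neuron and sign. When a tail neuron exists, this is a tail initialization with probability at least $1/(2N)$. By Corollary~\ref{cor:linear}, their own initialization therefore succeeds from $O(d)$ samples when $k_*=1$, with our $\rho$ and $T_0$, with probability bounded below uniformly in $d$.
\item Part (b) improves the guarantee for gradient flow, at the price of width $d\log n$. For $s\ge3$ it does not reach the $\widetilde O(d^{k_*/2})$ samples of the modified algorithms in Section~2.
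\end{itemize}

\section{Conclusion}

For a generic link of any information exponent, gradient flow on the square loss of a shallow ReLU network can learn a single-index model from the optimal order of samples. Two questions remain open.

\paragraph{Generative exponent two.}
Dedicated methods learn these links from a nearly linear number of samples. We do not know whether \eqref{eq:flow} can do so for all of them when $s\ge3$.

\paragraph{Removing the first phase.}
Like~\cite{BBSS22}, we freeze $c$ until time $T_0$. It would be useful to know whether clipping still operates when both layers are trained from the start.

\appendix

\section{Concentration Bounds}

For $I\subset[n]$, let $X_I$ be the matrix with rows $x_i$, $i\in I$.

\begin{fact}[Gaussian matrices~\cite{DS01,Ver18}]\label{fact:gauss}
Let $G$ be a $k\times d$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, we have $\|G\|\le\sqrt d+\sqrt k+t$ and, if $k\le d$, its least singular value is at least $\sqrt d-\sqrt k-t$. For a fixed matrix $A$, Chevet's inequality and Gaussian concentration give $\E\|AG\|^2\le C(\|A\|_F^2+d\|A\|^2)$.
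\end{fact}

\begin{fact}[Sums over small sets]\label{fact:sparse}
Let $w_1,\dots,w_n$ be independent with $\E e^{w_i^2/C}\le2$, and let $1\le k\le n$. With probability at least $1-e^{-k}$, all sets with $|I|\le k$ satisfy $\sum_{i\in I}w_i^2\le3Ck\log(en/k)$.
\end{fact}

This is Markov's inequality with a union bound over at most $(en/k)^k$ sets of size $k$.

\begin{fact}[{\cite[Corollary~5.1]{CCK14}, with the entropy bound of~\cite{Hau95}}]\label{fact:vc}
Let $\mathcal C$ be a class of events of VC dimension at most $D$, each of probability at most $\pi\in(0,1]$. Then
\[
\E\sup_{A\in\mathcal C}|(\E_n-\E)\one_A|\le C\Big(\sqrt{\frac{\pi D\log(e/\pi)}n}+\frac{D\log(e/\pi)}n\Big).
\]
\end{fact}

We also use that $\kappa\le\sqrt d\,|m(0)|\le C$ is likely. Let $\mathcal U$ consist of the functions $1$, $y$, and $\ip{v,x}$ with $\|v\|\le1$. They are uniformly sub-Gaussian, since $f_*$ is Lipschitz. By Fact~\ref{fact:gauss}, it is likely that $\E_nq^2\le C$ for all $q\in\mathcal U$.

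\begin{lemma}[Products with indicators]\label{lem:vc}
Let $\mathcal C$ be a class of subsets of $\R^d$ of VC dimension at most $D$, where $D\ge d$ is an integer. It is likely that, for all $A\in\mathcal C$ and $q,q'\in\mathcal U$,
\begin{align}
|(\E_n-\E)[qq'\one_A]|&\le C\sqrt{D/n},\label{eq:two}\\
|(\E_n-\E)[yqq'\one_A]|&\le C\sqrt{D/n}+C\sqrt{\log n}\,\frac Dn\log\frac{en}D\qquad\text{if }D\le n.\label{eq:three}
\end{align}
\end{lemma}

\begin{proof}
If $D>n$, then \eqref{eq:two} follows from Cauchy--Schwarz. Let $D\le n$. By Fact~\ref{fact:gauss} with a union bound over $I$, and by Fact~\ref{fact:sparse}, it is likely that
\begin{equation}\label{eq:sparse}
\sum_{i\in I}q(x_i,y_i)^2\le CD\log(en/D)\qquad\text{for all }q\in\mathcal U,\ |I|\le D.
\end{equation}
It is also likely that $\max_i|y_i|\le C\sqrt{\log n}$.

Clip each factor to $[-M,M]$, where $M^2$ is a large multiple of $\log(en/D)$. By \eqref{eq:sparse}, each factor is changed on fewer than $D$ samples. Applying \eqref{eq:sparse} to those samples, the empirical mean changes by at most $C(D/n)\log(en/D)$ in \eqref{eq:two}, and by at most $C\sqrt{\log n}$ times this in \eqref{eq:three}. The population mean changes by at most $Ce^{-\kappa M^2}\le CD/n$.

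A clipped factor equals $\int_0^M(\one\{q>t\}-\one\{-q>t\})\,dt$. The clipped product is therefore a signed sum of at most eight integrals of indicators, over $t\in[0,M]^2$ or $[0,M]^3$. For fixed $t$, the events are intersections of $A$ with at most three half-spaces in $(x,y)$. They form a class of VC dimension at most $CD$ and have probability at most $\pi(t)=\min(1,Ce^{-\kappa\|t\|^2})$. Integrating Fact~\ref{fact:vc} over $t$ bounds the expected supremum by $C\sqrt{D/n}+CM^5D/n\le C\sqrt{D/n}$. Markov's inequality finishes the proof.
\end{proof}

Taking $\mathcal C$ to be the half-spaces and integrating against $dg$, we may replace $\one_A$ by $g(\ip{\theta,x})$, with $D=d+1$, whenever $g$ has supremum norm and total variation at most $C$.

\section{Proofs for Sections~\ref{sec:approx} and~\ref{sec:pop}}\label{app:pop}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Cover $\mathcal K$ by finitely many balls of radius $\eta/2$ with centers in $C_c^2(\R)$. Each center satisfies $g(u)=\int g''(b)\phi(u-b)\,db$. Put $c_j=2N^{-1/2}\one\{\varepsilon_j=1\}g''(b_j)/\gamma_\tau(b_j)$. Then $\|c\|\le2\sup|g''/\gamma_\tau|$. Moreover, $f_c$ is an average of $N$ independent bounded elements of $L^2(\gamma)$ with mean $g$, so $\E\|f_c-g\|^2_\gamma=O(1/N)$. Apply Markov's inequality to each center.
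\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
It is likely that $N^{-1}\sum_jb_j^2\le C$, and then $\|Q_\lambda\|\le1+\operatorname{tr}\T\T^*\le C$. We have $0\preceq\hat P_\lambda\preceq I$, $\|g_m\|_\gamma\le|m|^s$ and $\|\partial_mg_m\|_\gamma\le B|m|^{s-1}$. This gives the bounds on $\Gamma$ and the upper bound on $\Gamma'=2\ip{\hat P_\lambda g_m,\partial_mg_m}_\gamma$.

The functions $\tilde g_m=\sum_{j\ge s}\alpha_jm^{j-s}h_j$, $m\in[-1,1]$, form a compact set. Apply Lemma~\ref{lem:approx} to it with $\eta=\alpha_s^2/(4B)$, and set $\lambda_*=\min(1,\eta^2/R^2)$. Then
\[
\|(I-\hat P_\lambda)\tilde g_m\|_\gamma^2\le\ip{\tilde g_m,(I-\hat P_\lambda)\tilde g_m}_\gamma=\min_c\big\{\|f_c-\tilde g_m\|_\gamma^2+\lambda\|c\|^2\big\}\le2\eta^2 .
\]
Since $g_m=m^s\tilde g_m$, it follows that
\[
\sign(m)\Gamma'(m)\ge2\sum_jj\alpha_j^2|m|^{2j-1}-2\sqrt2\,\eta B|m|^{2s-1}\ge\alpha_s^2|m|^{2s-1}.
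\]
Finally, let $c$ approximate $\tilde g_m$ as in Lemma~\ref{lem:approx}. Then $R\|\T\tilde g_m\|\ge\ip{f_c,\tilde g_m}_\gamma\ge\|\tilde g_m\|_\gamma(\|\tilde g_m\|_\gamma-\eta)\ge\alpha_s^2/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}

We work on the events of Lemmas~\ref{lem:pop} and~\ref{lem:unif}. The next two lemmas are then deterministic.

\begin{lemma}[Overlap lowers the loss]\label{lem:entry}
There is a constant $\kappa_0\in(0,1)$ such that the following holds. If $|m(T_0)|\ge\mu$ and $\|c(T_0)\|+\Delta\le\kappa_0\mu^{2s}$, then $L_n\le1+\sigma^2-\kappa_0\mu^{2s}$ at time $T_0+1$.
\end{lemma}

\begin{proof}
We have $\nabla_cL=2Q_\lambda c-2\T g_m$. So for a small constant $\kappa_1\le1$ and a much smaller $\kappa_0$, the bound $\|\nabla_cL_n\|\ge\kappa_1\mu^s$ holds on the region $\{\|c\|\le\kappa_1\mu^s,\ |m|\ge\mu/2\}$. After $T_0$ the flow has at least this speed inside the region, and it starts at distance at least $\kappa_1\mu^s/2$ from the complement. By time $T_0+1$ it has thus travelled a length at least $\kappa_1\mu^s/2$ inside the region. By \eqref{eq:descent}, the loss has dropped by at least $\kappa_1^2\mu^{2s}/2$. At time $T_0$ it was at most $1+\sigma^2+C(\|c(T_0)\|+\Delta)$. Take $\kappa_0$ small.
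\end{proof}

\begin{lemma}[Convergence from a sublevel set]\label{lem:conv}
Let $\beta\in(0,1]$ and $\Delta^2\le\kappa\lambda^3\beta^2$, with $\kappa$ small enough. Suppose $L_n\le1+\sigma^2-\beta$ at a time $t_0\ge T_0$. Then \eqref{eq:main} holds, with $C$ in place of $C_*$, at all times after $t_0+C\lambda^{-1}(\beta^{-2}+\ell)$.
\end{lemma}

\begin{proof}
By \eqref{eq:descent}, $\|c\|^2\le(1+\sigma^2)/\lambda$ after $t_0$. The deviations in Lemma~\ref{lem:unif} are then at most $C\Delta/\lambda\le\beta/2$. By \eqref{eq:pop}, $m^{2s}\ge\Gamma(m)\ge\beta/2$, so $m$ keeps a fixed sign $\iota$. Put
\[
E^2=(c-c_m)^\top Q_\lambda(c-c_m),\qquad H=E^2+\Gamma(\iota)-\Gamma(m)=L-\big(1+\sigma^2-\Gamma(\iota)\big).
\]
Then $H(t_0)\le1$, and Lemma~\ref{lem:pop} gives
\begin{equation}\label{eq:H}
\frac{\alpha_s^2}{2s}(1-|m|)\le H\le E^2+2B(1-m^2).
\end{equation}
Since $\|f_c-f_{c_m}\|_\gamma\le E$ and $f_{c_m}=\hat P_\lambda g_m$, we have
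\[
\|\nabla_cL\|^2\ge4\lambda E^2,\qquad
\|\nabla^{\mathbb S}_\theta L\|=2\sqrt{1-m^2}\,|\ip{f_c,\partial_mg_m}_\gamma|\ge\sqrt{1-m^2}\,|\Gamma'(m)|-2BE.
\]
So the joint gradient $\nabla L$ satisfies $E^2+(1-m^2)\Gamma'(m)^2\le C\|\nabla L\|^2/\lambda$. With \eqref{eq:H} and Lemma~\ref{lem:pop}, this yields $\|\nabla L\|^2\ge\lambda m^{4s}H/C$. Hence
\[
\dot H\le-\|\nabla L\|^2+\frac{C\Delta}\lambda\|\nabla L\|\le-\frac{\lambda m^{4s}}C\,H+\frac{C\Delta^2}{\lambda^2}.
\]
First use $m^{4s}\ge\beta^2/4$. After a time $C/(\lambda\beta^2)$, $H$ stays below $\alpha_s^2/(4s)$, so $|m|\ge1/2$ by \eqref{eq:H}. Now use $|m|\ge1/2$. After a further time $C\ell/\lambda$, $H$ stays below $C\Delta^2/\lambda^3$. The first bound in \eqref{eq:main} follows from \eqref{eq:H}. The excess risk is at most $L-\sigma^2=H+1-\Gamma(\iota)$, and $1-\Gamma(\iota)\le A_N(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
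Propositions~\ref{prop:tail} and~\ref{prop:flat} give $|m(T_0)|\ge\mu$, with $\mu=\ell^{-13}$ in case (a) and $\mu$ constant in case (b). Also $\|c(T_0)\|\le\rho$, $\Delta=e^{-\ell/2}$ and $\Delta^2/\lambda^3\le e^{-\ell/4}$. For large $C_*$, Lemma~\ref{lem:entry} therefore applies, and then Lemma~\ref{lem:conv} applies with $t_0=T_0+1$ and $\beta=\kappa_0\mu^{2s}$. The time needed is at most $C\lambda^{-1}\ell^{52s}\le T_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By Lemma~\ref{lem:approx}, choose $\lambda\le\lambda_*$ so that $A_N(\lambda)\le\epsilon/2$ with probability at least $1-\delta$ for every large $N$. Apply case (a) with $N=n/d=1/\rho=K$ for a large integer $K$. Then $\ell=\log K$, so $T_0$ and the least admissible $T_1$ are bounded independently of $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
One of the runs ends with $H\le C\Delta^2/\lambda^3$, and $\Gamma(\pm1)\ge\alpha_s^2/(2s)$. That run, and hence the selected one, has $L_n\le1+\sigma^2-\alpha_s^2/(4s)$. Apply Lemma~\ref{lem:conv} to the selected run.
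\end{proof}

\subsection{Proof of Lemma~\ref{lem:unif}}

On the likely event $N^{-1}\sum_jb_j^2\le C$, we have $N^{-1/2}\sum_j|c_j|(1+|b_j|)\le C\|c\|$ for all $c$. Each neuron equals $\varepsilon_j\ip{\theta,x}-b_j$ times the indicator of a half-space.

First set $\phi'(0)=0$. Expand the data term of $L_n$, and its derivatives in unit directions of $\R^N$ and $\R^d$, over the neurons. Each is a linear combination of averages $\E_n[qq'\one_A]$, where $q,q'\in\mathcal U$ and $A$ is an intersection of at most two half-spaces. The absolute values of the coefficients sum to at most $C(1+\|c\|)^2$. Now apply \eqref{eq:two} with $D=Cd$.

It remains to allow other values of $\phi'(0)$. Almost surely,
\begin{equation}\label{eq:kinks}
\text{for every }\theta,\text{ at most $d$ samples lie on a kink of some neuron.}
\end{equation}
Indeed, $d$ equations $\ip{\theta,x_i}=\varepsilon_{j(i)}b_{j(i)}$ determine a nonzero $\theta$, and one more equation then holds with probability zero. The slope of $f_c$ is at most $\|c\|$ in absolute value, and $|f_c(u)|\le C\|c\|(1+|u|)$. By \eqref{eq:sparse}, these samples change the gradient by at most $C(1+\|c\|)^2d\ell/n\le C(1+\|c\|)^2\Delta$.\qed

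\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

Put $\eta=\ell^{-4}$ and $\nu=\eta^3=\ell^{-12}$. Here $o(1)$ refers to $\ell\to\infty$, uniformly over $d\ge\ell^{30}$.

\paragraph{Step 1: setup.}
The biases satisfying \eqref{eq:tail} form an interval of $\gamma$-measure $\nu e^{-\ell}/2$, on which $b^2=(2+o(1))\ell$. Its $\gamma_\tau$-measure is thus $e^{-\ell/\tau^2+o(\ell)}$. Since $N\ge e^\ell$ and $\tau>1$, a tail neuron is likely to exist. Condition on its bias $b$, on $U$, and on $\theta(0)$, with $|m(0)|\le C/\sqrt d$. Replacing $\theta$ by $-\theta$ if needed, assume that the neuron has sign $+1$.

Let $\varrho=\rho/\sqrt N\le\nu$ and multiply time by $2\varrho d/n$. The first phase now ends at $t_1=U/\sqrt{2\ell}\le1$. With $u_i=\ip{\theta,x_i}$, it reads
\[
\dot\theta=\Pi_\theta g,\qquad g=\frac1d\sum_ir_i\pi_ix_i,\qquad r_i=y_i-\varrho\,\phi(u_i-b).
\]
Here $\pi_i\in[0,1]$ equals $1$ if $u_i>b$ and $0$ if $u_i<b$. Define
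\[
S=\{i:u_i(0)\ge b-\eta\},\qquad S_0=\{i:|u_i(0)-b|\le\eta\}.
\]
The following events are likely:
\begin{align}
\|X_IX_I^\top/d-\mathrm{Id}\|&\le C\sqrt{\nu\ell}&&\text{for all }|I|\le6\nu d,\label{eq:rip}\\
\textstyle\sum_{i\in I}\big(y_i^2+z_i^2+u_i(0)^2\big)&\le C\ell\max(|I|,\eta\nu d)&&\text{for all }I,\label{eq:sums}\\
|S|\le3\nu d,\qquad|S_0|&\le C\eta b\,\nu d.\label{eq:counts}
\end{align}
For \eqref{eq:rip}, use Fact~\ref{fact:gauss} with $t=C\sqrt{\nu d\ell}$ and a union bound. For \eqref{eq:sums}, use Fact~\ref{fact:sparse} with $k=\lceil\eta\nu d\rceil$ and split larger sets into blocks. For \eqref{eq:counts}, note that $\eta b=o(1)$, so $\gamma([b-\eta,b+\eta])\le C\eta b\,\gamma((b,\infty))$. Then apply Chebyshev's and Markov's inequalities.

\paragraph{Step 2: motion of one sample.}
Separate the effect of a sample's own label by writing
\[
\dot u_i=y_i\pi_i+e_i,\qquad v_i(t)=y_i\int_0^t\pi_i,\qquad E_i(t)=\int_0^t|e_i|,\qquad J(t)=\{i:E_i(t)>\eta\}.
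\]
We compare $v_i$ with the clipped label
\[
a_i(t)=\one\{u_i(0)>b\}\max\{ty_i,\ b-u_i(0)\}.
\]
Let $i\notin J(t)\cup S_0$ and $w=u_i(0)-b$. On $[0,t]$ we have $|(u_i-b)-(w+v_i)|\le\eta$. There are three cases.
\begin{itemize}
\item If $w<-\eta$, then $v_i=0$ until $u_i$ first reaches $b$, so $u_i$ never reaches $b$. Thus $\pi_i=0$ on $[0,t]$ and $v_i=a_i=0$.
\item If $w>\eta$ and $y_i\ge0$, then $v_i\ge0$, so $u_i>b$ throughout and $v_i=a_i$.
\item If $w>\eta$ and $y_i<0$, then $y_i\le\dot v_i\le0$. Moreover, $\dot v_i=y_i$ when $v_i>-w+\eta$, and $\dot v_i=0$ when $v_i<-w-\eta$. Hence $\max\{ty_i,-w-\eta\}\le v_i(t)\le\max\{ty_i,-w+\eta\}$.
\end{itemize}
In all cases $|v_i(t)-a_i(t)|\le\eta\one\{i\in S\}$. The first case also shows that $\pi$ is supported on $S\cup J(t)$ during $[0,t]$.

\paragraph{Step 3: few samples are disturbed.}
Suppose that $t\le t_1$ and $|J(t)|\le\nu d$. Take any $I\supset S\cup J(t)$ with $|I|\le6\nu d$. By \eqref{eq:rip}, $\|X_I\|^2\le2d$. On $[0,t]$ we therefore have
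\[
\|\dot u_I\|\le\|X_I\|\,\|g\|\le2\|r_I\|\le2\|y_I\|+2\|u_I\|.
\]
Gr\"onwall's inequality and \eqref{eq:sums} give
\begin{equation}\label{eq:apriori}
\|u_I\|+\|r_I\|\le C\sqrt{\nu d\ell},\qquad|\ip{\theta,g}|\le\|r_I\|\,\|u_I\|/d\le C\nu\ell .
\end{equation}
The errors satisfy the identity
\[
e_I=(X_IX_I^\top/d-\mathrm{Id})(r\pi)_I+((r-y)\pi)_I-\ip{\theta,g}u_I,
\]
with products taken coordinatewise. Hence $\|e_I\|\le C(\sqrt{\nu\ell}+\varrho+\nu\ell)\sqrt{\nu d\ell}\le C\nu\ell\sqrt d$. By Minkowski's inequality, $\|E_I(t)\|\le C\nu\ell\sqrt d$ as well. So at most $C\nu^2\ell^2d/\eta^2=C\eta\ell^2\nu d$ indices in $I$ have $E_i(t)>\eta/2$. This number is $o(\nu d)$, and $I$ can be chosen to contain any $\lceil\nu d\rceil$ prescribed indices. Therefore
\begin{equation}\label{eq:few}
|\{i\in[n]:E_i(t)>\eta/2\}|\le C\eta\ell^2\nu d .
\end{equation}

The times $t\in[0,t_1]$ with $|J(t)|\le\nu d$ form an interval containing $0$. It is closed, because $J(t)=\bigcup_{t'<t}J(t')$ for $t>0$. It is open in $[0,t_1]$ by \eqref{eq:few} and the continuity of the finitely many $E_i$. So \eqref{eq:apriori} and \eqref{eq:few} hold up to $t_1$.

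\paragraph{Step 4: the overlap is a sum of clipped labels.}
We have $\dot m=d^{-1}\sum_ir_i\pi_iz_i-m\ip{\theta,g}$. By \eqref{eq:sums} and \eqref{eq:apriori}, $|m|\le C(d^{-1/2}+\nu\ell)$ on $[0,t_1]$, and replacing $r_i$ by $y_i$ changes $\dot m$ by at most $C\varrho\nu\ell$. Thus
\[
m(t_1)=\frac1d\sum_iz_iv_i(t_1)+O(d^{-1/2}+\nu^2\ell^2).
\]
Now replace $v_i$ by $a_i$. The set $S_0\cup J(t_1)$ has at most $C\eta\ell^2\nu d$ elements, and on it $|v_i-a_i|\le|y_i|$. By \eqref{eq:sums}, it contributes an error of at most $C\eta\nu\ell^3$. By Step~2, the other indices contribute at most $\eta d^{-1}\sum_{i\in S}|z_i|\le C\eta\nu\sqrt\ell$. Since $\eta\nu\ell^3=\ell^{-13}$ and $d^{-1/2}\le\ell^{-15}$,
\begin{equation}\label{eq:overlap}
m(t_1)=\frac1d\sum_iz_ia_i(t_1)+O(\ell^{-13}).
\end{equation}

\paragraph{Step 5: evaluating the sum.}
The summands in \eqref{eq:overlap} are independent and identically distributed. Let $k=n\gamma((b,\infty))\in[\nu d/2,\nu d]$ and $u=\ip{\theta(0),x}$. Write $z=m(0)u+\sqrt{1-m(0)^2}\,z'$, with $z'$ standard normal and independent of $u$. Given $u>b$, the variables $z$ and $y$ have bounded fourth moments. So $d^{-1}\sum_iz_ia_i(t_1)$ has variance at most $Ck/d^2\le C/d$. It is likely to be within $C/\sqrt d$ of its mean, which equals
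\[
\frac k{db}\;\E\big[z\max\{bt_1y,\,-b(u-b)\}\ \big|\ u>b\big].
\]
We make three replacements in this conditional expectation, each at a cost $o(1)$ uniformly in $U$.
\begin{itemize}
\item Replace $(z,y)$ by $(z',f_*(z')+\xi)$. This uses $|z-z'|\le|m(0)|(|u|+|z'|)$, $|m(0)|b=o(1)$, and the Lipschitz property of $f_*$.
\item Replace $bt_1=(1+o(1))U$ by $U$.
\item Replace $b(u-b)$ by an independent standard exponential variable $O$. Its conditional density is proportional to $e^{-w-w^2/(2b^2)}$ on $w>0$, so it converges to $O$ in total variation. The integrand is bounded by $2|zy|$.
\end{itemize}
For every real $w$, $\E\max\{w,-O\}=\elu(w)$. We conclude that
\begin{equation}\label{eq:psi}
m(t_1)=\frac k{db}\big(\Psi(U)+o(1)\big)+O(\ell^{-13}),\qquad\Psi(a)=\E[z\elu(ay)].
\end{equation}

\paragraph{Step 6: $\Psi$ has finitely many zeros in $[1,2]$.}
Let $\psi(w)=\E[z\,\gamma_\sigma(w-f_*(z))]$, which is $\E[z\mid y=w]$ times the density of $y$. As a Gaussian convolution, $\psi$ is real analytic. It is not identically zero, because $k_*=1$. For $a>0$,
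\[
\Psi(a)=a\int_0^\infty w\psi(w)\,dw+\int_{-\infty}^0(e^{aw}-1)\psi(w)\,dw,\qquad
\Psi''(a)=\int_{-\infty}^0e^{aw}w^2\psi(w)\,dw .
\]
So $\Psi$ is analytic on $(0,\infty)$. If it vanished identically, uniqueness of the Laplace transform would give $\psi=0$ on $(-\infty,0)$, and hence everywhere. Thus $\Psi$ has finitely many zeros in $[1,2]$, and $|\Psi(U)|\ge\kappa$ is likely. Finally, $k/(db)\ge\kappa\ell^{-25/2}$, so \eqref{eq:psi} gives $|m(t_1)|\ge\ell^{-13}$ when $C_*$ is large.\qed

\subsection{Proof of Proposition~\ref{prop:flat}}

Here $\E[z\mid y]=0$ and $s\ge2$. Put $\Lambda=\Delta+\Delta^2\ell\sqrt{\log n}$. The sample size condition in (b) ensures that
\begin{equation}\label{eq:Lambda}
\Lambda\,d^{s/2-1}\text{ is as small as we wish when $C_*$ is large.}
\end{equation}
Condition on $\theta(0)$ with $\kappa\le\sqrt d\,|m(0)|\le C$. Replacing $(\theta^*,f_*)$ by $(-\theta^*,f_*(-\,\cdot))$ leaves the data unchanged, so we may assume $m_0:=m(0)>0$.

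\paragraph{Step 1: the initial profile.}
We have $f_{c(0)}=\varsigma\rho\,p_N$, where
\[
p_N(u)=\frac1N\sum_{j:\,\varepsilon_j=1,\,b_j>0}\phi(u-b_j),\qquad p(u):=\E p_N(u)=\frac12\int_0^\infty\phi(u-b)\,d\gamma_\tau(b).
\]
With $\phi'(0)=0$, $p_N'(u)$ is the fraction of neurons with $\varepsilon_j=1$ and $0<b_j<u$. By Fact~\ref{fact:vc}, it is likely that $\sup|p_N'-p'|\le C/\sqrt N$. Then also $|p_N(u)-p(u)|\le C|u|/\sqrt N$.

We claim that $\ip{p,h_s}_\gamma\ne0$. Let $H_k$ be the monic Hermite polynomials, $v=\tau^2/(1+\tau^2)$, and $I_k=\int_0^\infty H_k(u)e^{-u^2/(2v)}du$. Two integrations by parts show that $\ip{p,h_s}_\gamma$ is a positive multiple of $I_{s-2}$. We have $I_0,I_1>0$, and the Hermite recurrence gives
\[
I_{k+1}=vH_k(0)-(1-v)k\,I_{k-1}.
\]
Now $H_k(0)$ is zero for odd $k$ and has sign $(-1)^{k/2}$ for even $k$. By induction, $(-1)^{\lfloor k/2\rfloor}I_k>0$, which proves the claim. Choose $\varsigma$ so that $\varsigma\alpha_s\ip{p,h_s}_\gamma>0$.

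\paragraph{Step 2: decomposing the field.}
Multiply time by $2\rho$. Let $\chi(u,y)=(\varsigma y-\rho p(u))p'(u)$, and define $\chi_N$ in the same way from $p_N$. Write the first phase as $\dot\theta=V(\theta)+W(\theta)+R(t)$, where
\begin{align*}
V(\theta)&=\Pi_\theta\E[\chi_N(\ip{\theta,x},y)\,x]=\varsigma\ip{p_N,\partial_mg_m}_\gamma\,(\theta^*-m\theta),\\
W(\theta)&=\Pi_\theta(\E_n-\E)[\chi(\ip{\theta,x},y)\,x].
\end{align*}
We bound the three terms in turn.

\emph{The term $V$.} We have $\ip{p_N,\partial_mg_m}_\gamma=s\alpha_s\ip{p_N,h_s}_\gamma m^{s-1}+O(|m|^s)$. By Step~1, there are constants $a,a'>0$ and $\mu\in(0,1/4)$ such that
\begin{equation}\label{eq:V}
\ip{V,\theta^*}\ge2am^{s-1},\qquad\|V\|\le a'm^{s-1}\qquad\text{for }0\le m\le2\mu .
\end{equation}

\emph{The term $W$.} Write $\chi=\varsigma yp'-\rho u\,(pp'/u)$ and $\partial_u\chi=\varsigma yp''-\rho(pp')'$. The functions $p'$, $pp'/u$, $p''$ and $(pp')'$, all taken to be zero for $u\le0$, have bounded variation. Apply Lemma~\ref{lem:vc} to $\chi\ip{v,x}$ and to $\partial_u\chi\,\ip{v,x}\ip{v',x}$ for unit vectors $v,v'$, and integrate the second bound along segments. This shows that it is likely that
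\begin{equation}\label{eq:W}
\|W(\theta)\|\le C\Lambda,\qquad\|W(\theta)-W(\theta')\|\le C\Lambda\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\sph .
\end{equation}

\emph{The term $R$.} It consists of $\Pi_\theta(\E_n-\E)[(\chi_N-\chi)x]$ and a contribution from samples on a kink. Each kink changes the slope of $p_N$ by $1/N$. By \eqref{eq:kinks} and \eqref{eq:sparse}, that contribution is at most $Cd\ell/(Nn)\le C/n$.

Next, $\chi_N-\chi=\varsigma y\,e_1(u)-\rho u\,e_2(u)$, where $e_1=p_N'-p'$ and $e_2=(p_Np_N'-pp')/u$. Each $e_i$ is bounded by $C/\sqrt N$. By convexity of $p$ and $p_N$, it is a difference of two nondecreasing functions with values in $[0,1]$. Round these two functions down to multiples of $1/n$. This changes $R$ by at most $C/n$, and replaces $e_i$ by a step function $\tilde e$ with at most $2n$ breakpoints.

Consider the sets $\{x:\pm\tilde e(\ip{\theta,x})>t\}$ for $\theta\in\R^d$ and $t\in\R$. On $k$ points, the values of $\tilde e(\ip{\theta,\cdot})$ are determined by the signs of at most $2nk$ affine functions of $\theta$. The sets therefore have at most $2(k+1)(Cnk)^d$ traces, and their VC dimension is at most $Cd\log n$. Integrating \eqref{eq:two} over $0\le t\le\sup|\tilde e|$ and using $N\ge d\log n$, we find that it is likely that
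\begin{equation}\label{eq:R}
\|R(t)\|\le C\Big(\frac1{\sqrt N}+\frac1n\Big)\sqrt{\frac{d\log n}n}+\frac Cn\le\frac C{\sqrt n}\qquad\text{for almost all }t .
\end{equation}

\paragraph{Step 3: a trajectory on the equator.}
Let $\bar\theta(0)$ be the normalized projection of $\theta(0)$ onto the orthogonal complement of $\theta^*$. Define a curve on the equator by
\[
\dot{\bar\theta}=W(\bar\theta)-w(t)\theta^*,\qquad w(t)=\ip{W(\bar\theta(t)),\theta^*}.
\]
On the equator, this Lipschitz field depends on the data only through the labels $y_i$ and the vectors $x_i^\perp=x_i-z_i\theta^*$. So $\bar\theta$ is a function of these variables. Given them, the $z_i$ are independent, and they are centered because $\E[z\mid y]=0$. For the same reason the population part of $w$ vanishes, and
\[
w(t)=\frac1n\sum_iz_i\,\chi(\ip{\bar\theta(t),x_i^\perp},y_i).
\]
The cross terms in $\E w(t)^2$ thus vanish. Let $X^\perp$ have rows $x_i^\perp$; it is independent of the $z_i$. Using $|\chi(u,y)|\le|y|+|u|$ and Fact~\ref{fact:gauss}, we get
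\[
\E w(t)^2\le\frac2{n^2}\Big(\E\sum_iz_i^2y_i^2+\E\|\operatorname{diag}(z)X^\perp\|^2\Big)\le C\,\frac{n+d\log n}{n^2}\le\frac{C\Lambda^2}d .
\]
Put $r(t)=|w(t)|+C/\sqrt n$, with $C$ from \eqref{eq:R}, and $\omega=\frac a2(m_0/4)^{s-2}\ge\kappa d^{1-s/2}$. By Markov's inequality and \eqref{eq:Lambda}, it is likely that
\begin{equation}\label{eq:r}
\int_0^\infty e^{-\omega t}r(t)\,dt\le\frac{C\Lambda}{\omega\sqrt d}\le\frac{m_0}{12}.
\end{equation}

\paragraph{Step 4: an invariant cone.}
Let $D(t)=\|\theta(t)-\bar\theta(t)\|$, so that $D(0)\le2m_0$. While $0\le m\le2\mu$, the bounds \eqref{eq:V}, \eqref{eq:W} and \eqref{eq:R} give
\[
\dot m\ge2am^{s-1}-C\Lambda D-r,\qquad\dot D\le a'm^{s-1}+C\Lambda D+r .
\]
Set $K=\max(4,a'/a)$ and $Z=m-D/K$. Then $Z(0)\ge m_0/2$ and $\dot Z\ge am^{s-1}-2C\Lambda D-2r$.

As long as $Z\ge m_0/4$, we have $m\ge Z$, $D\le Km$ and $am^{s-1}\ge2\omega m$. By \eqref{eq:Lambda}, $2CK\Lambda\le\omega$. Hence $\dot Z\ge\omega Z-2r$, and \eqref{eq:r} yields
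\[
Z(t)\ge e^{\omega t}\Big(\frac{m_0}2-\frac{m_0}6\Big)=\frac{m_0}3e^{\omega t}.
\]
So $Z$ cannot fall to $m_0/4$ before $m$ reaches $2\mu$, and $m$ reaches $2\mu$ by time
\[
\omega^{-1}\log(6\mu/m_0)\le Cd^{s/2-1}\log d\le2\rho T_0 .
\]
Finally, whenever $m\in[\mu,2\mu]$ we have $\dot m\ge2a\mu^{s-1}-C\Lambda>0$. Thus $m$ stays at least $\mu$ for the rest of the first phase.\qed

\end{document}
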